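# The Cost of Inexact Propensities in Batch Policy Optimization with Linear Softmax Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study batch contextual bandits whose expected rewards are the softmax of a linear function of a bounded context. The basic example is multinomial logistic regression with logged bandit feedback. The logging policy covers every action, but the importance weights are correct only up to a factor $C$. Because the reward model is well specified, polynomially many samples suffice however wrong the weights are. We show that the computational cost behaves differently. For large $C$ and dimension $d\ge C^6$, a statistical query algorithm needs complexity $d^{\Omega(\log C)}$ to beat random guessing by a constant, on instances with $C^{\Theta(1)}$ actions and optimal reward close to one. We then construct, for every $C$, a surrogate objective that remains calibrated. It yields an $\epsilon$-optimal policy in time $(2B)^{O(\log 2C)}$ times a fixed polynomial in $d$, $1/\epsilon$ and the largest weight, where $B$ bounds the parameter norms. The problem is therefore solvable in polynomial time for each fixed $C$, and its worst case statistical query exponent is $\Theta(\log C)$.

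## 1 Introduction

Supervised classification and classification from logged bandit feedback [8, 22] both ask for a policy that picks the right label in new contexts. In the second problem, the data reveal only one action, chosen by a logging policy, and whether it was rewarded. This changes the optimization problem even for a linear softmax model, since the log-likelihood of an unrewarded action is not concave. Importance correction restores a concave objective, but it needs the logging probabilities, or *propensities*. In practice these are often estimated, clipped or missing [21].

Classical statistics suggests that this should not matter. If the reward model is correct and actions depend only on the recorded context, the logging policy is *ignorable*: it factors out of the likelihood [19]. The well known arguments that propensities are needed concern reward models too rich to estimate [2, 18]. Ignorability, however, says nothing about optimization. Chen, Gummadi, Harris and Schuurmans [3] identified optimization as a central obstacle in batch policy learning, and proposed calibrated surrogates applied to imputed rewards (see also [1]). Their bounds on expected risk assume exact inverse propensities, although they note that the logging policy may be unknown and report gains from other weights. This leaves open whether a surrogate can be both tractable and calibrated when the weights are wrong.

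We answer this question for well specified linear softmax rewards, assuming that every action is covered and that the weights are within a factor $C$ of the inverse propensities. We begin with a lower bound. For large $C$ and $d\ge C^6$, statistical query algorithms need complexity $d^{\Omega(\log C)}$ in the worst case, even to improve noticeably on a random action. The same instances can be learned from polynomially many samples without propensities, and in polynomial time with them. For this class of algorithms, which includes approximate gradient descent on arbitrary surrogates, an ignorable logging policy cannot be ignored.

We then give a matching algorithm. For $C\le2$, gradient ascent with self-imputed rewards already converges globally. For larger $C$, we construct a calibrated surrogate from moments of order $O(\log C)$ and show how to drive it to zero. The order does not depend on the number of actions, the size of the logits or the target accuracy. To our knowledge, this is the first polynomial time guarantee for this model under an arbitrary constant factor error in the propensities and an arbitrary distribution of bounded contexts.

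## 2 Batch Contextual Bandits with Inexact Propensities

Let the actions be $\{1,\dots,K\}$, and let contexts $x$ have any distribution on the unit ball $X$ of $\mathbb R^d$. **Notation:** $\boldsymbol f(\boldsymbol q)=e^{\boldsymbol q}/(\mathbf 1\cdot e^{\boldsymbol q})$ is the softmax transfer, $\mathbf 1_a$ is the $a$th basis vector, and norms are Euclidean unless marked.

We assume throughout that the reward vector $\boldsymbol r\in[0,1]^K$ satisfies

$$\mathbb E[\boldsymbol r\mid x]=\boldsymbol p(x):=\boldsymbol f(W^*x),\qquad \|w_a^*\|\le B\ \text{ for every row } w_a^*, \tag{1}$$

where $B\ge1$. In classification, $\boldsymbol r=\mathbf 1_y$ for a label $y\sim\boldsymbol p(x)$. A policy $\boldsymbol\pi$ has *suboptimality gap*

$$\mathcal G(\boldsymbol\pi)=\mathbb E\big[\max_a p_a(x)-\boldsymbol\pi(x)\cdot\boldsymbol p(x)\big].$$

For a model $\boldsymbol u:X\to\mathbb R^K$, we write $\mathcal G[\boldsymbol u]$ for the gap of the policy that chooses a maximizer of $\boldsymbol u(x)$.

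An unknown logging policy draws $a\sim\beta(\cdot|x)$, independently of $\boldsymbol r$ given $x$. The data are independent records $(x,a,r_a,\lambda)$, where $\lambda=\lambda(x,a)$ stands in for $1/\beta(a|x)$. We assume throughout that, for all $x$ and $a$,

$$1\le\omega_a(x):=\lambda(x,a)\,\beta(a|x)\le C\qquad\text{and}\qquad\lambda(x,a)\le\Lambda. \tag{2}$$

The learner knows $B$, $C$ and $\Lambda$. Condition (2) implies $\beta(a|x)\ge1/\Lambda$ and $K\le\Lambda$, and we may take $C\le\Lambda$. Exact propensities give $C=1$. If all that is known is $\beta\ge1/\Lambda$, one can use $\lambda\equiv\Lambda$ and $C=\Lambda$.

The error factor $C$ is no statistical obstacle.

**Proposition 1** *For any $C$ and $\epsilon\in(0,1)$, weighted least squares over a finite net of matrices returns, with probability $0.99$, a policy with gap at most $\epsilon$ from $O\big(\Lambda^2Kd\,\epsilon^{-4}\log(3B\Lambda/\epsilon)\big)$ records.* (**Proofs are collected in the appendix.**)

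This estimator searches exhaustively over a nonconvex objective. We next ask whether the search can be avoided.

### 2.1 A Lower Bound for Statistical Queries

A *statistical query* algorithm [16] accesses the data by adaptively choosing functions of a record with values in $[-1,1]$. It receives their expectations up to an additive error of at most $\tau$. It may use unlimited computation and output any policy. If it makes $N$ queries, we call $N/\tau^2$ its *complexity*.

**Theorem 2** *Let $s\ge1$ be an integer, $K=2^{100s}$, $C=\Lambda=4K^9$ and $d\ge K^{50}$. There is a family of classification instances satisfying (1) and (2), with $B=d$ and $\lambda\equiv\Lambda$, such that:*

*(a) every instance has optimal expected reward at least $1-3/K$;*

*(b) for every randomized algorithm making $N$ queries of tolerance $\tau$, there are an instance and valid answers for which the returned policy has expected reward at most*

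$$\frac1K+\frac{N}{\tau^2\,d^{s/2}}.$$

Here $s=\Theta(\log C)$. When $d=K^{50}$, every action is logged with probability at least $1/d$, yet the complexity is $d^{\Omega(\log d)}$.

In the construction, most contexts have an almost deterministic label, which the logging policy rarely chooses. A small set of ambiguous contexts supplies most of the observed rewards. The two sets are balanced so that the first $s$ moments of the context reveal nothing, even given the action and the reward.

The theorem allows the algorithm to spend its queries on fitting a propensity model. It also constrains convex surrogates in any parameterization, since these can be minimized with statistical queries [9].

**Corollary 3** *Let a loss on records be convex and $1$-Lipschitz in a parameter ranging over the unit ball of $\mathbb R^J$, and fix a map from parameters to policies. Suppose that, on every instance of Theorem 2, excess expected loss at most $\delta\le1$ implies gap at most $1/2$. Then $J/\delta^2=\Omega(d^{s/4})$.*

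## 3 Surrogates for Inexact Propensities

We now develop algorithms whose cost matches the lower bound.

### 3.1 Reward Estimation

Chen et al. [3] complete the reward vector with a doubly robust estimate [8], using the model being trained as its own critic. They read the logits as reward estimates. Under (1), that role belongs to $\boldsymbol\pi=\boldsymbol f(Wx)$, so we set $\hat{\boldsymbol r}=\boldsymbol\pi+\mathbf 1_a\lambda(r_a-\pi_a)$. A gradient step on $\hat{\boldsymbol r}\cdot\log\boldsymbol\pi$, with $\hat{\boldsymbol r}$ held fixed, is

$$W\leftarrow W+\alpha\,\lambda(r_a-\pi_a)(\mathbf 1_a-\boldsymbol\pi)x^\top. \tag{3}$$

The estimate $\hat{\boldsymbol r}$ is biased when the weights are wrong, but a moderate bias is harmless.

**Theorem 4** *Suppose $C\le2$. Run (3) from $W=0$ on $T$ records with $\alpha=(B/\Lambda)\sqrt{K/(2T)}$, and let $\bar W$ be the average iterate. Then $\mathbb E\,\mathcal G[\boldsymbol f\circ\bar W]\le(8K\Lambda^2B^2/T)^{1/4}$.*

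By Theorem 2, no rule that can be implemented with statistical queries extends such a guarantee to all $C$ at a fixed polynomial cost.

### 3.2 Calibrated Surrogate

For general $C$ we use a reward model $\boldsymbol u:X\to[\delta,1]^K$, with a floor $\delta>0$, and a weight model $\boldsymbol v:X\to[1,C]^K$. The reward model need not sum to one, and the weight model need not approximate $\boldsymbol\omega$. The normalizer of $\boldsymbol p$ cancels from the pairwise errors

$$t_{ab}=\log\frac{p_a/u_a}{p_b/u_b}=(w_a^*-w_b^*)\cdot x+c_{ab},\qquad c_{ab}=\log\frac{u_b}{u_a}. \tag{4}$$

These errors are affine in the unknown parameters, and they satisfy

$$\sum_b\omega_b(p_b-u_b)\Big(1-\sum_a u_ae^{t_{ab}}\Big)=\sum_b\omega_b\frac{(p_b-u_b)^2}{p_b}. \tag{5}$$

Every term on the right is nonnegative, so wrong weights cannot cause cancellation.

To express (5) through low order moments, we must replace the exponential by a polynomial. A polynomial of degree $O(\log C)$ is accurate only for $|t_{ab}|=O(\log C)$. Beyond that range, however, the ratio $e^{|t_{ab}|}$ is too large for the weights to conceal, and an odd moment detects it. We add such a moment to pay for the approximation error.

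Let $j$ be the least odd integer with $2^j\ge512C^3$, and let $k=6j+1\le67+18\log_2C$. Define

$$P(t)=\frac{\sum_{i<k}(t+j)^i/i!}{\sum_{i<k}j^i/i!},\qquad Q(t)=2C\Big(e^{-j}\frac{t^k}{k!}+\frac{t^j}{j^j}\Big), \tag{6}$$

and put

$$S_1=\sum_b\omega_b(p_b-u_b)\Big(1-\sum_a u_aP(t_{ab})\Big),\qquad S_2=\sum_{a,b}(\omega_ap_a-v_au_a)\,v_bu_b\,Q(t_{ab}). \tag{7}$$

The following inequality is the main step of the upper bound.

**Theorem 5** *For any $K$, any positive probability vector $\boldsymbol p$, any $\boldsymbol u\in(0,1]^K$ and any $\boldsymbol\omega,\boldsymbol v\in[1,C]^K$,*

$$S_1+S_2\ge\tfrac12D(\boldsymbol p,\boldsymbol u),\qquad\text{where}\quad D(\boldsymbol p,\boldsymbol u)=\sum_a\frac{(p_a-u_a)^2}{\max(p_a,u_a)}.$$

The quantities in (7) depend on $W^*$, but their coefficients as polynomials in the errors (4) can be estimated. Let

$$\mathcal H=\mathbb R\oplus\bigoplus_{a,b}\bigoplus_{l=0}^k(\mathbb R^d)^{\otimes l},$$

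with first basis vector $e_0$. For $R\in\{P,Q\}$, let $\Psi^R_{ab}(x)\in\mathcal H$ have blocks $R^{(l)}(c_{ab}(x))\,x^{\otimes l}/l!$ in positions $(a,b,l)$, and zeros elsewhere. Define the features

$$\Gamma_a=\sum_bv_bu_b\Psi^Q_{ab},\qquad\Phi_a=e_0-\sum_bu_b\Psi^P_{ba}+\Gamma_a.$$

These depend only on the context and the two models. The surrogate is

$$L(\boldsymbol u,\boldsymbol v)=\|g_1\|^2+\|g_2\|^2,\quad g_1=\mathbb E\big[\lambda(r_a-u_a)\Phi_a\big],\quad g_2=\mathbb E\Big[\lambda u_a\Gamma_a-\sum_bv_bu_b\Gamma_b\Big], \tag{8}$$

where the expectations are over one record.

**Theorem 6** *The surrogate $L$ is calibrated: for all models $\boldsymbol u$ and $\boldsymbol v$ as above,*

$$\mathcal G[\boldsymbol u]^2\le2\,\mathbb E\,D(\boldsymbol p(x),\boldsymbol u(x))\le12K(2B)^k\sqrt{L(\boldsymbol u,\boldsymbol v)}.$$

Expression (8) vanishes at $(\boldsymbol u,\boldsymbol v)=(\boldsymbol p,\boldsymbol\omega)$, so reward noise does not prevent this bound from approaching zero.

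### 3.3 Policy Optimization

We do not rely on convexity of $L$. Instead, a nonzero moment in (8) gives a direction that moves the models closer to $(\boldsymbol p,\boldsymbol\omega)$. Start from $\boldsymbol u=\boldsymbol v=\mathbf 1$. At each step, let $\hat g_1$ and $\hat g_2$ be the integrands in (8) at a fresh record. Update both models at all contexts and actions, using the current features:

$$u_a\leftarrow\operatorname{clip}_{[\delta,1]}\big(u_a+\alpha\langle\hat g_1,\Phi_a\rangle\big),\qquad v_a\leftarrow\operatorname{clip}_{[1,C]}\big(v_a+\alpha\langle\hat g_2,u_a\Gamma_a\rangle\big). \tag{9}$$

After $T$ steps, return the greedy policy of a uniformly chosen iterate. The tensors are never formed, since (9) uses only their inner products.

### 3.4 Analysis

**Theorem 7** *Assume (1) and (2), and let $\epsilon\in(0,1)$. There are explicit choices of $\delta$, $\alpha$ and*

$$T\le(2B)^{O(\log 2C)}(\Lambda/\epsilon)^{O(1)}$$

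*for which (9) returns a policy with expected gap at most $\epsilon$. The algorithm uses $T$ records and $O(T^2)\cdot(d+\operatorname{poly}(K,k))$ real arithmetic operations. It also has a statistical query implementation of complexity $(2dB)^{O(\log2C)}(\Lambda/\epsilon)^{O(1)}$. All implied constants are absolute.*

Together with Theorem 2, this determines the exponent up to a constant factor.

**Corollary 8** *Let $C$ exceed a sufficiently large absolute constant, and let $d\ge C^6$. Over instances of (1) and (2) with $K,B,\Lambda\le d$, the worst case statistical query complexity of achieving expected gap $\epsilon$ is $d^{\Theta(\log C)}$, for every $\epsilon\in[1/d,1/2]$.*

### 3.5 Discussion

Doubly robust estimation tolerates wrong propensities once the reward model is accurate [8]. Our results concern the cost of obtaining that reward model. Condition (2) resembles a sensitivity model for hidden confounding [23], but nothing is hidden here, and the rewards are identified for every $C$.

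Efficient online methods for bandit classification know their own action probabilities [11]. The reduction of [12] for coarse labels assumes that the coarsening is independent of the context. Approximating the transfer itself by a polynomial avoids propensities, but the resulting bounds are exponential in $B$ already for the sigmoid [20]. The closest lower bounds we know concern label noise in linear classification [5, 7]. In our instances the labels follow the fitted model exactly, and the adversary uses only the contexts and the choice of what is observed. In this respect the problem resembles semi-random matrix completion [4].

Several of our tools are standard. Theorem 2 follows the moment matching approach of [6, 10] and uses the designs of [17]. The potential arguments for (3) and (9) follow GLM-tron [15], its kernel version [13], and boosting for multicalibration [14]. The new ingredients are Theorem 5 and a moment matching construction that respects both the softmax model and coverage.

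The results have limits. They require (1) and coverage of every action. The policy in Theorem 7 need not be linear. The lower bound applies to statistical query algorithms, uses a logging policy that is worse than uniform, and takes $K$ to be a power of $C$. The constants are large and have not been optimized.

## 4 Conclusion

For linear softmax rewards with full coverage, propensities are unnecessary for polynomial sample complexity, but their accuracy governs the cost of optimization. Weights that are correct within a factor $C$ admit a calibrated surrogate and an algorithm with exponent $O(\log 2C)$. In the worst case, no statistical query algorithm has an exponent of smaller order. It remains open to determine the exponent for a fixed number of actions, and to obtain the lower bound from a standard cryptographic assumption.

# Appendix

## A Definitions

We keep the notation of the main text. Symbols introduced inside a proof are local to it. By (2), $\sum_a\omega_a\le\Lambda$. For any bounded function $h$,

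$$\mathbb E[\lambda\,h(x,a)]=\mathbb E\sum_a\omega_ah(x,a),\qquad\mathbb E[\lambda\,r_a\,h(x,a)]=\mathbb E\sum_a\omega_ap_ah(x,a). \tag{10}$$

If $b$ maximizes $\boldsymbol u$ and $a\ne b$, then $p_a-p_b\le(p_a-u_a)+(u_b-p_b)$. Hence

$$\mathcal G[\boldsymbol u]\le\mathbb E\|\boldsymbol p-\boldsymbol u\|_1\qquad\text{and}\qquad\mathcal G[\boldsymbol u]^2\le2\,\mathbb E\|\boldsymbol p-\boldsymbol u\|^2. \tag{11}$$

We also write

$$\gamma=2^{-j}\le\frac1{512C^3},\qquad\varphi(t)=1-e^{-|t|},\qquad E(t)=2e^{-j}\frac{\max(t,0)^k}{k!}.$$

## B Proofs for Section 2: Batch Contextual Bandits with Inexact Propensities

### Proof of Proposition 1

The loss $\lambda(r_a-\boldsymbol f(Wx)_a)^2$ lies in $[0,\Lambda]$. By (10), its expected excess over the loss of $W^*$ is

$$\mathbb E\sum_a\omega_a\big(p_a-\boldsymbol f(Wx)_a\big)^2\ge\mathbb E\|\boldsymbol p-\boldsymbol f(Wx)\|^2.$$

Take an $(\epsilon/\sqrt\Lambda)$-net for each row. This gives at most $(1+2B\sqrt\Lambda/\epsilon)^{Kd}$ matrices. Each coordinate of $\boldsymbol f$ is $\frac12$-Lipschitz in the maximum norm, so one of these matrices has excess at most $\epsilon^2/4$.

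By Hoeffding's inequality and a union bound, the stated sample size estimates all their losses within $\epsilon^2/8$ with probability $0.99$. The empirical minimizer then has excess at most $\epsilon^2/2$, and (11) applies. ∎

### Proof of Theorem 2

Put $n=5000s$, so that $2^n=K^{50}\le d$. For $z\in\{\pm1\}^n$, let

$$\chi(z)=\Big(\prod_{i\in S}z_i\Big)_{|S|\le s}.$$

This vector has $m\le(en/s)^s\le2^{14s}$ coordinates. Let $e_\emptyset$ be the basis vector for $S=\emptyset$.

*Step 1: two sets of points.* There are sets $Z=\{z_1,\dots,z_K\}$ and $Z'=\{z_1',\dots,z_K'\}$ in $\{\pm1\}^n$ such that:

(i) any two of the $2K$ points have inner product at most $n/4$ in absolute value;

(ii) every nonconstant multilinear monomial of degree at most $2s$ has average at most $1/(16m^2)$ in absolute value, both over $Z$ and over $Z'$.

To see this, draw the points independently and uniformly. By Hoeffding's inequality, (i) fails with probability at most $4K^2e^{-n/32}<1/2$. There are at most $m^2$ monomials in (ii). By Chebyshev's inequality, (ii) therefore fails with probability at most $512m^6/K<1/2$.

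Let $Y$ be $Z'$ or one of the sets $Z\setminus\{z_a\}$, and define

$$G_Y=\frac1{|Y|}\sum_{z\in Y}\chi(z)\chi(z)^\top.$$

Its diagonal entries are one. By (ii), its other entries have absolute value at most $(K/(16m^2)+1)/(K-1)\le1/(8m^2)$. Thus $G_Y$ is invertible and $\|G_Y^{-1}\|_{\infty\to\infty}\le2$.

For $y\in\mathbb R^m$, define weights on $Y$ by $A_Y[y](z)=\chi(z)^\top G_Y^{-1}y/|Y|$. Then

$$\sum_{z\in Y}A_Y[y](z)\,\chi(z)=y. \tag{12}$$

If $\|y-e_\emptyset\|_\infty\le1/(8m)$, then

$$\|G_Y^{-1}y-e_\emptyset\|_\infty\le2\|y-G_Ye_\emptyset\|_\infty\le\frac1{2m}.$$

It follows that $|\chi(z)^\top G_Y^{-1}y-1|\le1/2$. Since $3/K\le1/(8m)$, we obtain

$$\|y-e_\emptyset\|_\infty\le\frac3K\quad\Longrightarrow\quad A_Y[y](z)\in\Big[\frac1{2K},\frac2K\Big]\ \text{ for all }z\in Y. \tag{13}$$

*Step 2: rewards and logging policy.* Give action $a$ the logit $12(\log K)(z_a\cdot z)/n$, and let $\boldsymbol p(z)$ be the softmax. The exponentiated logit equals $K^{12}$ at $z_a$. By (i), it lies in $[K^{-3},K^3]$ at the other points. Hence

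$$p_a(z_a)\ge1-K^{-8},\qquad p_a\le K^{-9}\ \text{ on }Z\setminus\{z_a\},\qquad p_a\ge K^{-7}\ \text{ on }Z'. \tag{14}$$

Fix $a$ and let $Y=Z\setminus\{z_a\}$. Consider weights $g$ on $Y$ and $g'$ on $Z'$, all in $[1/(2K),2/K]$. Map $(g,g')$ to $(A_Y[y],A_{Z'}[y'])$, where

$$y=e_\emptyset-K^{-9}\chi(z_a)-K^{-8}\sum_{z\in Z'}\frac{g'(z)}{p_a(z)}\chi(z),$$

$$y'=e_\emptyset-K^{-1}p_a(z_a)\chi(z_a)-K^{8}\sum_{z\in Y}p_a(z)g(z)\chi(z).$$

By (14), both vectors are within $3/K$ of $e_\emptyset$ in the maximum norm. By (13), this continuous map sends the box of weights into itself. Brouwer's theorem gives a fixed point $(g,g')$.

Define $\mu_a$ to equal $g$ on $Y$, to equal $K^{-9}$ at $z_a$, and to equal $K^{-8}g'/p_a$ on $Z'$. Then (12) gives

$$\sum_z\mu_a(z)\chi(z)=e_\emptyset,\qquad\sum_z\mu_a(z)p_a(z)\chi(z)=K^{-8}e_\emptyset. \tag{15}$$

In particular, $\mu_a$ is a probability distribution. It satisfies $K^{-9}/2\le\mu_a\le2/K$ on $Z\cup Z'$, and $\mu_a(Z')\le2/K$.

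Draw $z$ from $K^{-1}\sum_a\mu_a$. Given $z$, draw a label from $\boldsymbol p(z)$ and, independently, an action from

$$\beta(a|z)=\frac{\mu_a(z)}{\sum_b\mu_b(z)}\ge\frac1{4K^9}.$$

Then (2) holds with $\lambda\equiv\Lambda=C=4K^9$. The optimal reward is at least $(1-2/K)(1-K^{-8})\ge1-3/K$, which proves (a).

The logged action is uniform, and $z\sim\mu_a$ given $a$. By (15), the logged reward is Bernoulli with mean $K^{-8}$, independently of $a$. Also by (15), every nonconstant coordinate of $\chi(z)$ has mean zero given $(a,r_a)$.

*Step 3: hiding the relevant coordinates.* By Bertrand's postulate, there is a prime $\ell\in[d/(2n),d/n]$. Note that $\ell\ge n$. Identify $n\ell$ of the $d$ coordinates with $\{1,\dots,n\}\times\mathbb F_\ell$. The graphs of the polynomials of degree at most $s$ over $\mathbb F_\ell$ give $\ell^{s+1}$ sets $I$ of $n$ coordinates. Any two of these sets share at most $s$ coordinates.

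For each $I$, let $x=\xi/\sqrt d$, where $\xi_I=z$ and the other coordinates of $\xi$ are independent uniform signs. The logits are linear in $x$, with row norms $12(\log K)\sqrt{d/n}\le d$. The instance $(I,c)$ is obtained by also relabeling the actions with a cyclic shift $c\in\mathbb Z_K$.

Let $\mathbb P_0$ make $\xi$, $a$ and the reward independent, with $\xi$ and $a$ uniform and the reward Bernoulli with mean $K^{-8}$. Let $U_I\subset L^2(\mathbb P_0)$ be spanned by the functions

$$h(a,r_a)\prod_{i\in S}\xi_i,\qquad S\subseteq I,\quad|S|>s.$$

The spaces $U_I$ are mutually orthogonal, since no such $S$ lies in two of the sets $I$.

Let $\rho_{I,c}$ be the density of a record from $(I,c)$ relative to $\mathbb P_0$. By Step 2, $\rho_{I,c}-1\in U_I$. Moreover $\rho_{I,c}\le2^n$, so $\|\rho_{I,c}-1\|^2\le2^n$.

*Step 4: counting queries.* Let $\Pi_I$ be the orthogonal projection onto $U_I$. For any query $\psi$,

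$$|\mathbb E_{I,c}\psi-\mathbb E_0\psi|\le2^{n/2}\|\Pi_I\psi\|,\qquad\sum_I\|\Pi_I\psi\|^2\le1.$$

Thus $\mathbb E_0\psi$ is a valid answer for every $c$, except for at most $2^n/\tau^2$ sets $I$. Let the oracle give this answer whenever it is valid, and the true expectation otherwise.

Fix the algorithm's randomness, and let $\boldsymbol\pi_0$ be its output when every answer is $\mathbb E_0\psi$. It outputs $\boldsymbol\pi_0$ on $(I,c)$ for every $c$, except for a fraction of the sets $I$ that is at most

$$\frac{N2^n}{\tau^2\ell^{s+1}}\le\frac{N(2n)^{2s}}{\tau^2d^s}\le\frac N{\tau^2d^{s/2}}.$$

Here we used $(2n)^4\le2^n\le d$.

For fixed $I$, the context distribution does not depend on $c$. The reward of $\boldsymbol\pi_0$, averaged over $c$, is therefore exactly $1/K$. Averaging over $I$, $c$ and the algorithm's randomness proves (b). ∎

### Proof of Corollary 3

Query each coordinate of a subgradient with tolerance $\tau=\delta/(4\sqrt J)$. The resulting vector is within $\delta/4$ of a subgradient of the expected loss. The domain has diameter two, so this error adds at most $\delta/2$ to the usual bound for projected subgradient descent. Hence $O(\delta^{-2})$ steps give excess loss at most $\delta$, with complexity $N/\tau^2=O(J^2/\delta^4)$.

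The resulting policy has reward at least $1/2-3/K\ge1/K+1/4$. Theorem 2 gives $N/\tau^2\ge d^{s/2}/4$. ∎

## C Proofs for Section 3: Surrogates for Inexact Propensities

### Proof of Theorem 4

Fix $W$ and $x$, and let $\boldsymbol h=(W^*-W)x$. Since $h_a-\log(p_a/\pi_a)$ does not depend on $a$,

$$h_a-\boldsymbol\pi\cdot\boldsymbol h=\log(p_a/\pi_a)+\mathrm{KL}(\boldsymbol\pi\|\boldsymbol p).$$

Write the step in (3) as $\alpha G$. Then

$$\mathbb E[\langle G,W^*-W\rangle\mid x]=\sum_a\omega_a(p_a-\pi_a)\log\frac{p_a}{\pi_a}+\mathrm{KL}(\boldsymbol\pi\|\boldsymbol p)\sum_a\omega_a(p_a-\pi_a).$$

The first sum has nonnegative terms, so it is at least $\mathrm{KL}(\boldsymbol p\|\boldsymbol\pi)+\mathrm{KL}(\boldsymbol\pi\|\boldsymbol p)$. The last sum is at least $-(C-1)\|\boldsymbol p-\boldsymbol\pi\|_1/2\ge-1$. The whole expression is thus at least $\mathrm{KL}(\boldsymbol p\|\boldsymbol\pi)$.

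We have $\|G\|_F^2\le2\Lambda^2$ and $\|W^*\|_F^2\le KB^2$. Telescope $\|W-W^*\|_F^2$ over the $T$ steps and use convexity of $\mathrm{KL}(\boldsymbol p\|\boldsymbol f(Wx))$ in $W$. This gives

$$\mathbb E\,\mathrm{KL}\big(\boldsymbol p\,\|\,\boldsymbol f(\bar Wx)\big)\le\frac{KB^2}{2\alpha T}+\alpha\Lambda^2=\Lambda B\sqrt{2K/T}.$$

Pinsker's inequality and (11) finish the proof. ∎

### Proof of Theorem 5

Write $D=D(\boldsymbol p,\boldsymbol u)$, and set

$$y_b=\frac{p_b}{u_b},\qquad G_b=\sum_au_aP(t_{ab}),\qquad m_b=\sum_ap_a\varphi(t_{ab}),\qquad\nu_b=\sum_{a:\,t_{ab}>j}p_a.$$

Since $u_ae^{t_{ab}}=p_a/y_b$, parts (a) and (b) of Lemma 9 below give

$$\frac{\max(0,\,1-\gamma m_b-\nu_b)}{y_b}\le G_b\le\frac{1+\gamma m_b}{y_b}+\sum_au_aE(t_{ba}). \tag{16}$$

*Bounding $S_1$.* Suppose first that $y_b\ge1$. By the upper bound in (16), the $b$th term of $S_1$ is at least

$$\frac{(p_b-u_b)^2}{p_b}-C\gamma|p_b-u_b|m_b-Cp_b\sum_au_aE(t_{ba}).$$

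Now suppose that $y_b<1$, and put $\theta=\gamma m_b+\nu_b$. We claim that $G_b-1\ge1-y_b-2\theta$. If $\theta\le1-y_b$, then

$$G_b-1\ge\frac{1-\theta-y_b}{y_b}\ge1-y_b-\theta.$$

Otherwise $G_b-1\ge-\theta\ge1-y_b-2\theta$. This proves the claim. The $b$th term of $S_1$ equals $\omega_b(u_b-p_b)(G_b-1)$, so it is at least

$$\frac{(p_b-u_b)^2}{u_b}-2C\gamma|p_b-u_b|m_b-2Cu_b\nu_b.$$

For $t>0$, definition (6) gives $Q(t)\ge CE(t)+2C\,\mathbb 1\{t>j\}$. Summing over $b$ therefore yields

$$S_1\ge D-2C\gamma\sum_b|p_b-u_b|m_b-\sum_{a,b:\,t_{ab}>0}p_au_bQ(t_{ab}). \tag{17}$$

*Bounding $S_2$.* The polynomial $Q$ is odd and $t_{ba}=-t_{ab}$, so $\sum_{a,b}v_au_av_bu_bQ(t_{ab})=0$. In the remaining sum, pair $(a,b)$ with $(b,a)$ and use $p_bu_a=e^{-t_{ab}}p_au_b$. This gives

$$S_2=\sum_{a,b:\,t_{ab}>0}p_au_bQ(t_{ab})\big(\omega_av_b-\omega_bv_ae^{-t_{ab}}\big).$$

The last factor is at least $1-C^2e^{-t_{ab}}$. Put

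$$\sigma_b=\max(p_b,u_b),\qquad V=\sum_{a,b}p_a\sigma_b\,\varphi(t_{ab})^2.$$

By Lemma 9(c),

$$S_2\ge\sum_{a,b:\,t_{ab}>0}p_au_bQ(t_{ab})-\frac V{64}. \tag{18}$$

The sums involving $Q$ cancel when (17) and (18) are added.

*Bounding the remainders.* Let $\kappa_b=|p_b-u_b|/\sigma_b=\varphi(\log y_b)$, so that $D=\sum_b\sigma_b\kappa_b^2$. The function $\varphi$ is even and subadditive, so $\varphi(t_{ab})\le\kappa_a+\kappa_b$.

For each $b$, either $\sigma_b\le2p_b$ or $\kappa_b>1/2$. Hence $\sum_b\sigma_b\le2+4D$. Also $\sum_ap_a\kappa_a^2\le\min(1,D)$. It follows that

$$V\le2\min(1,D)(2+4D)+2D\le14D.$$

By the Cauchy–Schwarz inequality,

$$\sum_b|p_b-u_b|m_b=\sum_{a,b}p_a\sigma_b\kappa_b\varphi(t_{ab})\le\sqrt{DV}\le4D.$$

Adding (17) and (18), and using $8C\gamma\le1/64$, we obtain

$$S_1+S_2\ge D-\frac D{64}-\frac{14D}{64}\ge\frac D2.\qquad∎$$

### Proof of Theorem 6

Let $\theta^*\in\mathcal H$ have first coordinate one and $(a,b,l)$ block $(w_a^*-w_b^*)^{\otimes l}$. Then $\|\theta^*\|\le2K(2B)^k$. Taylor's formula and (4) give $\langle\theta^*,\Psi^R_{ab}\rangle=R(t_{ab})$. By (10),

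$$g_1=\mathbb E\sum_a\omega_a(p_a-u_a)\Phi_a,\qquad g_2=\mathbb E\sum_a(\omega_a-v_a)u_a\Gamma_a. \tag{19}$$

In $g_1+g_2$, the total coefficient of $\Gamma_a$ is $\omega_ap_a-v_au_a$. Therefore $\langle\theta^*,g_1+g_2\rangle=\mathbb E[S_1+S_2]$. Theorem 5 now gives

$$\mathbb E\,D(\boldsymbol p,\boldsymbol u)\le2\|\theta^*\|\sqrt{2L}\le6K(2B)^k\sqrt L.$$

Finally, $D(\boldsymbol p,\boldsymbol u)\ge\|\boldsymbol p-\boldsymbol u\|^2$, so (11) gives the first inequality of the theorem. ∎

### Proof of Theorem 7

Set

$$\zeta=\frac{\epsilon^4}{144K^2(2B)^{2k}},\qquad\delta=\frac{\zeta}{108\Lambda^2K^216^k},\qquad M=3K4^k\delta^{-1/4},$$

$$T=\big\lceil(24\Lambda^4M^2/\zeta)^2\big\rceil,\qquad\alpha=\frac1{\Lambda M^2\sqrt{8T}},\qquad\eta=\delta\Lambda M.$$

Since $K\le\Lambda$ and $k=O(\log2C)$, the value of $T$ has the stated order. By Lemma 10 below, $\|\Phi_a\|\le M$ and $\|\Gamma_a\|\le M$ at every step.

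Write $g=(g_1,g_2)$, so that $L=\|g\|^2$. We analyze any estimates $\hat g=(\hat g_1,\hat g_2)$ satisfying

$$\|\mathbb E[\hat g\mid\text{past}]-g\|\le\eta,\qquad\|\hat g\|\le4\Lambda^2M. \tag{20}$$

The estimate from one record is unbiased. Its norm is at most $\Lambda M+(\Lambda+KC)M\le3\Lambda^2M$, so it satisfies (20).

*Progress in one step.* Let $\bar p_a=\max(p_a,\delta)$, and define the potential

$$\Xi=\mathbb E_x\sum_a\big[\omega_a(u_a-\bar p_a)^2+(v_a-\omega_a)^2\big].$$

It satisfies $0\le\Xi\le\Lambda+KC^2\le2\Lambda^3$. Let $\bar g$ be given by (19) with $\bar{\boldsymbol p}$ in place of $\boldsymbol p$. Then $\|\bar g-g\|\le\eta$.

The targets $\bar p_a$ and $\omega_a$ lie in the clipping intervals, so clipping cannot increase $\Xi$. Expanding the squares shows that one step of (9) satisfies

$$\Xi_{i+1}\le\Xi_i-2\alpha\langle\hat g,\bar g\rangle+\alpha^2\Lambda M^2\|\hat g\|^2.$$

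By (20),

$$\mathbb E[\langle\hat g,\bar g\rangle\mid\text{past}]\ge\|g\|^2-2\eta\|g\|-\eta^2\ge\tfrac12L_i-3\eta^2.$$

Summing over the steps gives

$$\frac1T\sum_{i=1}^T\mathbb E L_i\le\frac{2\Lambda^3}{\alpha T}+16\alpha\Lambda^5M^4+6\eta^2\le\frac{12\Lambda^4M^2}{\sqrt T}+54\Lambda^2K^216^k\delta^{3/2}\le\zeta.$$

By Theorem 6 and Jensen's inequality, a uniformly chosen iterate satisfies

$$\mathbb E\,\mathcal G[\boldsymbol u]^2\le12K(2B)^k\sqrt\zeta=\epsilon^2.$$

*Running time.* Store each record together with the values of the models at its context when it was used. To evaluate the current models at a new context, replay the earlier updates in order. Since $\langle x^{\otimes l},x'^{\otimes l}\rangle=(x\cdot x')^l$, each replayed update costs $O(d)+\operatorname{poly}(K,k)$ operations. Training needs $O(T^2)$ such updates, and evaluating the returned policy needs at most $T$.

*Statistical queries.* The vector $g$ has $J\le2+2K^2(k+1)d^k$ coordinates. Each is the expectation of a known function of a record, bounded by $3\Lambda^2M$. Query each rescaled coordinate with tolerance $\eta/(3\Lambda^2M\sqrt J)$. The resulting estimate satisfies (20). The complexity over $T$ steps is $9TJ^2\Lambda^2/\delta^2$, which has the stated order. ∎

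### Proof of Corollary 8

The upper bound is Theorem 7. For the lower bound, take the largest $s$ with $4\cdot2^{900s}\le C$. Then $s=\Theta(\log C)$ and $K^{50}=2^{5000s}\le C^6\le d$, so the instances of Theorem 2 belong to the class. On these instances, expected gap at most $1/2$ requires expected reward at least $1/K+1/4$. Hence $N/\tau^2\ge d^{s/2}/4$. ∎

### Additional Lemmas

**Lemma 9** *The polynomials in (6) satisfy:*

*(a) $P(t)\ge0$ for all $t$, and $P(t)\ge e^t(1-\gamma\varphi(t))$ for $t\le j$;*

*(b) $P(t)\le e^t(1+\gamma\varphi(t))+E(-t)$ for all $t$;*

*(c) $C^2e^{-t}Q(t)\le\varphi(t)^2/64$ for $t\ge0$.*

*Proof:* Let $h(y)=e^{-y}\sum_{i<k}y^i/i!$ and $\rho(t)=h(t+j)/h(j)$, so that $P(t)=e^t\rho(t)$. Since $k-1=6j$ is even,

$$h'(y)=-e^{-y}\frac{y^{6j}}{(6j)!}\le0\qquad\text{for all real }y.$$

Also $h(0)=1$ and $h(y)\to0$ as $y\to\infty$. Thus $\rho$ is positive and nonincreasing, with $\rho(0)=1$.

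For $0\le y\le2j$, the inequality $(2y)^{6j}/(6j)!\le e^{2y}$ gives $|h'(y)|\le2^{-6j}e^{2j}\le2^{-3j}$. In particular, $h(j)\ge1/2$. Since $\varphi(t)\ge|t|/(1+|t|)$, we obtain

$$|\rho(t)-1|\le2^{1-3j}|t|\le2^{1-3j}(1+j)\varphi(t)\le\gamma\varphi(t)\qquad\text{for }|t|\le j.$$

Together with monotonicity, this proves (a), and it proves (b) for $t\ge-j$.

For $t<-j$, Taylor's theorem gives $\sum_{i<k}(t+j)^i/i!\le e^{t+j}+|t|^k/k!$. Hence

$$P(t)\le\frac{e^t}{h(j)}+E(-t).$$

Since $1/h(j)=\rho(-j)\le1+\gamma\varphi(j)\le1+\gamma\varphi(t)$, part (b) follows.

For (c), the arithmetic–geometric mean inequality gives $j!/j^j\le((j+1)/(2j))^j\le e\gamma$. Therefore

$$Q(t)\le8C\gamma\max\big(t^j/j!,\ t^k/k!\big)\qquad\text{for }t\ge0. \tag{21}$$

For $i\ge2$ and $t\ge0$,

$$e^{-t}t^i/i!\le1-e^{-t}-te^{-t}\le\varphi(t)^2,$$

where the last step uses $1-t\le e^{-t}$. Since $8C^3\gamma\le1/64$, part (c) follows. ∎

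**Lemma 10** *If $\|x\|\le1$, $\boldsymbol u\in[\delta,1]^K$ and $\boldsymbol v\in[1,C]^K$, then $\|\Phi_a\|$ and $\|\Gamma_a\|$ are at most $3K4^k\delta^{-1/4}$.*

*Proof:* Let $\ell=\log(1/\delta)$, so that $|c_{ab}|\le\ell$. Both $P$ and $Q$ have nonnegative coefficients. Hence, for $R\in\{P,Q\}$,

$$\|\Psi^R_{ab}\|\le\sum_l\frac{R^{(l)}(\ell)}{l!}=R(\ell+1).$$

For $y\ge0$ we have $\sum_{i\le k}y^i/i!\le4^ke^{y/4}$. Using the bound $h(j)\ge1/2$ from the preceding proof, and (21), we get

$$P(\ell+1)\le2e^{-j}4^ke^{(\ell+1+j)/4}\le4^k\delta^{-1/4},$$

$$Q(\ell+1)\le8C\gamma\,4^ke^{(\ell+1)/4}\le4^k\delta^{-1/4}/C.$$

Thus $\|\Gamma_a\|\le K4^k\delta^{-1/4}$ and $\|\Phi_a\|\le1+2K4^k\delta^{-1/4}$. ∎
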